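\documentclass[preprint,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Distributed Optimal Load Frequency Control with General Convex Costs:
Finite Regulation Mileage and a Sharp $o(1/t)$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Liu, Zhao, Ma and Wei designed a distributed load frequency controller for nonsmooth costs with capacity and line limits. They proved that it converges on a linearized, lossless, damped network if the costs are strictly convex and the dispatch problem is feasible. We study the same closed loop for arbitrary convex costs. For a feasible problem, the loads, flows, frequencies and multipliers converge to an optimal point along a path of finite length. The frequency deviation, the constraint violation and the cost error are $o(1/t)$. If $R$ is the initial distance to an equilibrium, the length is at most $cR$ and the frequency deviation is at most $cR/(1+t)$, where $c$ depends on the network but not on the costs, limits or injections. A two-bus example shows that both rates for the frequency are sharp. For an infeasible problem, the loads converge to an optimum of the closest feasible problem, and the frequency converges to an explicit offset at the rate $o(1/t)$.
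\end{abstract}

\end{frontmatter}

\section{Introduction}

Controllable loads react quickly and are spread over the whole grid, which makes them a natural resource for distributed frequency regulation. Their cost curves come from tariffs and bids, and the control designer does not choose them. A tiered price, for instance, gives a piecewise linear cost, which is neither smooth nor strictly convex. An operator therefore needs guarantees that hold for all convex costs. These should say how quickly the frequency recovers and how far the loads have to move in total, a quantity known as regulation mileage.

Load control has been designed as a primal-dual algorithm since \cite{zhao2014,mallada2017}. Wang, Liu, Zhao, Ma and Wei \cite{wang2019} extended this approach to nonsmooth costs, using the projected output feedback of \cite{zeng2018}. Their main theorem \cite[Theorem 3]{wang2019} gives convergence for strictly convex costs and a feasible problem, with no rate. Rates have been obtained for other dynamics under additional hypotheses. In \cite{chen2018}, convergence is exponential for smooth, strongly convex costs when the inequality constraints are absent. In \cite{wang2020}, partial primal-dual dynamics are exponentially stable for nonsmooth, strongly convex costs under a rank condition. In \cite{ozaslan2024}, exponential stability of proximal augmented Lagrangian flows is obtained with structural conditions on the cost in place of strong convexity. The closest later work that we know is \cite{ywang2023}, which treats nonsmooth load control with capacity and line limits. Its proximal controller has the rate $O(1/\sqrt t)$, assuming a strongly convex smooth part and strict feasibility. For infeasible problems, it is shown in \cite{liang2020} that some multiplier of a primal-dual frequency controller is unbounded.

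This paper keeps the model and the controller of \cite{wang2019} and assumes only that the costs are convex. For feasible problems, Theorem~\ref{th:main} gives convergence, finite mileage and the pointwise rate $o(1/t)$. The constants in the bounds on the mileage, the frequency and the constraint violation depend only on the network. Theorem~\ref{th:inf} drops feasibility as well. It identifies the limit, and it bounds the peak frequency deviation after a step by a network constant times the size of the step. Theorem~\ref{th:sharp} shows that the rates for the frequency cannot be improved, even for strictly convex differentiable costs.

Because of the projections, the closed loop is in general not a monotone flow, so the usual argument that the speed decreases is not available. Instead, we show that it follows a proximal point sequence for all time. A length estimate is used twice: on the increments of this sequence, to control integrator windup, and on the sequence itself, to obtain the rate. That estimate is modeled on the $\ell$-paracontraction inequality for finite matrix families \cite{beyn1997,vladimirov2000} and on the length bounds for relaxed projections in \cite{gunturk2019}. Comparing a flow with an interpolated implicit Euler sequence is a classical idea; see \cite{nochetto2000}. The closest feasible problem is taken from the theory of augmented Lagrangians \cite{chiche2016}.

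Section~2 contains the preliminaries and the network model. Section~3 states the optimization problem and the controller. Section~4 proves optimality and convergence. Section~5 solves a two-bus system exactly, and Section~6 concludes.

\section{Problem Description}
\subsection{Preliminaries and notations}
\subsubsection{Notations}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $[\cdot]_+$ for the componentwise positive part, and $\one$ for the all-ones vector. For a function $u$ on an interval $I$, put $\osc_I u=\sup_{s,t\in I}\|u(s)-u(t)\|$. A \emph{network constant} is a positive number that depends only on the graph, the bus types and the parameters $M,D,B$ of Section~\ref{sec:model}. We write $\alpha\lesssim\beta$ if $\alpha\le c\beta$ for a network constant $c$.

\subsubsection{Preliminaries}
For a finite convex function $f$, the Clarke generalized gradient is the convex subdifferential $\partial f$. It is monotone, locally bounded and upper semicontinuous. For a nonempty closed convex set $X$, let $\proj_X$ be the projection and $N_X$ the normal cone. As in \cite{liu2013,zeng2018,wang2019}, we use the continuously differentiable function
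\begin{equation}\label{eq:V}
V(x,y)=\tfrac12\|x-y\|^2-\tfrac12\|x-\proj_X(x)\|^2=\tfrac12\|w-y\|^2+\nu\tr(w-y),
\end{equation}
where $w=\proj_X(x)$ and $\nu=x-w\in N_X(w)$. If $y\in X$, then $V\ge\frac12\|w-y\|^2$. Since $\nabla_xV=w-y$ and $\nabla_yV=y-x$, along absolutely continuous curves we have, almost everywhere,
\begin{equation}\label{eq:Vdot}
\dot V=(w-y)\tr(\dot x-\dot y)-\nu\tr\dot y .
\end{equation}

Two standard results will be needed. If $A$ is maximal monotone, then $(\mathrm{Id}+A)^{-1}$ is everywhere defined, single valued and nonexpansive \cite[Chapter 23]{bauschke2017}. If the graph of a set-valued map $A$ is a finite union of polyhedra and $A^{-1}(0)\neq\emptyset$, then there are $\kappa_A,\epsilon_A>0$ such that \cite[Proposition 1]{robinson1981}
\begin{equation}\label{eq:rob}
\dist(y,A^{-1}(0))\le\kappa_A\|\delta\|\quad\text{whenever }\delta\in A(y),\ \|\delta\|\le\epsilon_A .
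\end{equation}

\subsection{Network model}\label{sec:model}
The network is a connected graph $(\mathcal N,\mathcal E)$ with generator buses $\mathcal N_g$ and load buses $\mathcal N_l$. Its incidence matrix $C$ is oriented so that $(C\tr\theta)_{ij}=\theta_i-\theta_j$. The line parameters $B$, the damping $D$ and the generator inertias $M$ are positive diagonal matrices, and $L=CBC\tr$. Let $\theta_e=C\tr\theta$ be the angle differences, $\omega=(\omega_g,\omega_l)$ the frequency deviations, $P$ the controllable loads and $P^m$ a constant injection. The linearized lossless model of \cite{wang2019} is
\begin{subequations}\label{eq:net}
\begin{align}
\dot\theta_e&=C\tr\omega,\\
M\dot\omega_g&=(P^m-P-D\omega-CB\theta_e)_{\mathcal N_g},\\
0&=(P^m-P-D\omega-CB\theta_e)_{\mathcal N_l}.\label{eq:netl}
\end{align}
\end{subequations}

\section{Problem Formulation}
This section recalls the problem and the controller of \cite{wang2019} and puts the closed loop in a compact form.

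\subsection{Optimization problem}
Let $\Omega_j=[\underline P_j,\overline P_j]$ be the compact range of load $j$, possibly a single point, and let $\Omega=\prod_j\Omega_j$. For virtual angles $\phi$, write the line limits $\underline\theta\le C\tr\phi\le\overline\theta$ as $G\phi\le h$, with $G=[\,C,\ -C\,]\tr$ and $h=(\overline\theta,-\underline\theta)$. The problem is
\begin{equation}\label{eq:olc}
\min_{P\in\Omega,\ \phi}\ f(P)=\sum\nolimits_{j\in\mathcal N}f_j(P_j)
\quad\text{s.t.}\quad z:=P-P^m+L\phi=0,\quad G\phi\le h .
\end{equation}

\begin{assumption}\label{as:cvx}
Each $f_j:\R\to\R$ is convex.
\end{assumption}
\begin{assumption}\label{as:feas}
Problem \eqref{eq:olc} is feasible.
\end{assumption}

\begin{remark}
Assumption~\ref{as:cvx} is in force throughout. It allows flat pieces and infinitely many kinks, and neither the optimal loads nor the multipliers need be unique. Assumption~\ref{as:feas} is used only where it is stated.
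\end{remark}

\subsection{Controller}
In vector form, the controller of \cite{wang2019} is
\begin{subequations}\label{eq:ctrl}
\begin{align}
\dot d&=-d+P+\omega-g-z-\mu,\qquad g\in\partial f(P),\label{eq:ctrld}\\
\dot\mu&=z,\\
\dot\phi&=-L(\mu+z)-G\tr\eta,\\
\dot\psi&=-\psi+\eta+G\phi-h,\label{eq:ctrlpsi}\\
P&=\proj_\Omega(d),\qquad \eta=[\psi]_+ .\label{eq:out}
\end{align}
\end{subequations}
Here $P$, $\psi$ and $\eta$ are the variables called $P^l$, $(\varphi^+,\varphi^-)$ and $(\eta^+,\eta^-)$ in \cite{wang2019}. Define the state $x\in\R^n$ and the output $w\in\R^n$ by
\[
x=(B^{1/2}\theta_e,M^{1/2}\omega_g,d,\mu,\phi,\psi),\qquad
w=(B^{1/2}\theta_e,M^{1/2}\omega_g,P,\mu,\phi,\eta).
\]
Then $w=\proj_X(x)$ for $X=\prod_{i=1}^nX_i$, where $X_i$ is $\Omega_j$ in the $P$ block, $\R_+$ in the $\eta$ block, and $\R$ in the other four blocks. We call these four blocks \emph{free}. We regard $f=\sum_if_i$ as a function of $w$, with $f_i=0$ outside the $P$ block, and set $T=\partial f+N_X$. This maximal monotone operator is a product of scalar monotone operators $T_i$, and $T_i=0$ in the free blocks.

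Once $\omega_l$ is eliminated by \eqref{eq:netl}, $\omega$ and $z$ are affine functions $\omega(w)$ and $z(w)$ on $\R^n$. The closed loop \eqref{eq:net}, \eqref{eq:ctrl} becomes
\begin{equation}\label{eq:loop}
\dot x=F(w)-\xi,\qquad \xi=g+\nu\in T(w),\qquad g\in\partial f(w),\qquad\nu=x-w .
\end{equation}
Here $F(w)=b-Kw$ has the blocks
\begin{gather*}
F_\theta=B^{1/2}C\tr\omega,\qquad F_\omega=M^{-1/2}(P^m-P-D\omega-CB\theta_e)_{\mathcal N_g},\qquad F_P=\omega-z-\mu,\\
F_\mu=z,\qquad F_\phi=-L(\mu+z)-G\tr\eta,\qquad F_\eta=G\phi-h .
\end{gather*}
The matrix $K$ and the linear map $(P^m,h)\mapsto b$ depend only on the network.

A \emph{trajectory} is a locally absolutely continuous solution of \eqref{eq:loop} with $\theta_e$ in the range of $C\tr$. The right-hand side is upper semicontinuous, has nonempty compact convex values and grows at most linearly. Hence trajectories exist from every such initial state and extend to $[0,\infty)$ \cite[Chapter 2]{aubin1984}. Our results hold for all of them.

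We record two properties of $F$. Let a tilde denote the difference between the values at two points of $\R^n$. By \eqref{eq:netl}, the two network blocks contribute $-\tilde\omega\tr\tilde P-\tilde\omega\tr D\tilde\omega$ to $\tilde w\tr\tilde F$. Since $\tilde z=\tilde P+L\tilde\phi$, the four controller blocks contribute $\tilde P\tr\tilde\omega-\|\tilde z\|^2$. Therefore
\begin{equation}\label{eq:K}
\tilde w\tr K\tilde w=\tilde\omega\tr D\tilde\omega+\|\tilde z\|^2\ge0 ,
\end{equation}
which is the dissipation identity of \cite{wang2019}. Next, the vector $-z-D\omega-(CB\theta_e-L\phi)$ equals $M^{1/2}F_\omega$ on $\mathcal N_g$ and zero on $\mathcal N_l$. Summing its entries bounds $\one\tr D\omega$ in terms of $F_\omega$ and $F_\mu$, while $F_\theta$ bounds $C\tr\omega$. As the graph is connected, at every point of $\R^n$ we have
\begin{equation}\label{eq:obs}
\|\omega\|+\|z\|+\|CB\theta_e-L\phi\|\lesssim\|(F_\theta,F_\omega,F_\mu)\| .
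\end{equation}

\section{Optimality and Convergence}
We first describe the equilibria, then prove the main theorem, and finally remove Assumption~\ref{as:feas}.

\subsection{Optimality}
Let $W^*=\{w\in X:F(w)\in T(w)\}$. The next statement is the part of \cite[Theorem 1]{wang2019} that does not need strict convexity, together with existence.

\begin{theorem}\label{th:opt}
Under Assumption~\ref{as:cvx}, the following hold.
\begin{enumerate}
\item $W^*$ is the set of outputs of the equilibria of \eqref{eq:loop}.
\item At each $w^*\in W^*$ we have $\omega^*=0$, and $(P^*,\phi^*)$ solves \eqref{eq:olc} with multipliers $(\mu^*,\eta^*)$. If $\theta_e^*$ is in the range of $C\tr$, then $\theta_e^*=C\tr\phi^*$.
\item $W^*$ is nonempty if and only if Assumption~\ref{as:feas} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
1) An equilibrium has $F(w)=\xi\in T(w)$. Conversely, if $F(w^*)=g+\nu$ with $g\in\partial f(w^*)$ and $\nu\in N_X(w^*)$, then $w^*+\nu$ is an equilibrium with output $w^*$.

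2) The free blocks of $F(w^*)$ vanish, so \eqref{eq:obs} gives $\omega^*=0$, $z^*=0$ and $CB(\theta_e^*-C\tr\phi^*)=0$. The matrix $CB$ is injective on the range of $C\tr$. The remaining blocks read
\begin{equation}\label{eq:kkt}
-\mu^*\in\partial f(P^*)+N_\Omega(P^*),\quad L\mu^*+G\tr\eta^*=0,\quad 0\le\eta^*\perp h-G\phi^*\ge0 .
\end{equation}
With $z^*=0$, these are the KKT conditions of \eqref{eq:olc}.

3) Necessity follows from 2). If the problem is feasible, the feasible loads form a compact set, so the minimum is attained. The constraints are polyhedral and $f$ is finite, so multipliers exist \cite[Theorem 28.2]{rockafellar1970}. Setting $\theta_e^*=C\tr\phi^*$ and $\omega_g^*=0$ gives a point of $W^*$.
\end{proof}

\subsection{Convergence}
We measure the control error by
\[
\err=\|\omega\|+\|z\|+\|\theta_e-C\tr\phi\|+\|[G\phi-h]_+\| .
\]
The last two terms together bound the violation of the physical line limits.

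By \eqref{eq:K}, the operator $T-F$ is maximal monotone. Let $J$ be its resolvent, so that $y=Jw$ means $y-w\in F(y)-T(y)$. The fixed points of $J$ form $W^*$. If $X_i$ has a finite upper end $\overline w_i$, put $\overline g_i=\min\partial f_i(\overline w_i)$. If it has a finite lower end $\underline w_i$, put $\underline g_i=\max\partial f_i(\underline w_i)$. The \emph{excess windup} $a(x)$ is the maximum of $0$ and of the numbers
\[
\nu_i-[F_i(w)-\overline g_i]_+\qquad\text{and}\qquad-\nu_i-[\underline g_i-F_i(w)]_+ ,
\]
taken over the finite upper ends and the finite lower ends, respectively. Define the residual
\begin{equation}\label{eq:r}
r(x)=\|w-Jw\|+a(x).
\end{equation}
It vanishes at every equilibrium and is Lipschitz with a network constant. The map $J$ and the residual are used only in the analysis.

\begin{lemma}\label{le:basic}
Every trajectory has the following properties.
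\begin{enumerate}
\item $\err+\|\dot\omega_g\|+\|\dot\phi\|\lesssim r(x)$.
\item If $\delta\in F(y)-T(y)$ and $y_i\ne w_i$, then
\begin{equation}\label{eq:nu}
|\nu_i|\le a(x)+\|\delta\|+\|K\|\,\|w-y\| .
\end{equation}
In particular, $V(x,Jw)\lesssim r(x)\|w-Jw\|$.
\item For $s\le t$,
\begin{equation}\label{eq:wind}
a(x(t))\le e^{s-t}a(x(s))+\|K\|\Big(e^{s-t}\|w(s)-w(t)\|+\int_s^te^{\tau-t}\|w(\tau)-w(t)\|\,d\tau\Big).
\end{equation}
\item For $s\le t$, every coordinate $i$ and every $\gamma\in\R$,
\begin{equation}\label{eq:scalar}
\int_s^t|\dot w_i|\le|w_i(t)-w_i(s)|+2\int_s^t|F_i(w)-\gamma| .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1) Put $y=Jw$ and $\delta=y-w$. The free blocks of $F(y)$ equal those of $\delta$, and $F_\eta(y)\le\delta_\eta$. Also $\|F(w)-F(y)\|\lesssim\|\delta\|$. Now use \eqref{eq:obs} and the injectivity of $CB$ on the range of $C\tr$.

2) Suppose $\nu_i>0$; the case $\nu_i<0$ is symmetric. Then $y_i<w_i=\overline w_i$, so every element of $T_i(y_i)$ is at most $\overline g_i$. Thus $F_i(w)-\overline g_i\le F_i(w)-F_i(y)+\delta_i$, which gives \eqref{eq:nu}. The bound on $V$ follows from \eqref{eq:V} and \eqref{eq:nu} with $y=Jw$.

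3) Consider an upper end, and put $u=[x_i-\overline w_i]_+=[\nu_i]_+$ and $p=[F_i(w)-\overline g_i]_+$. Where $u>0$, we have $\dot u=F_i(w)-g_i-u\le p-u$. Almost everywhere on $\{u=0\}$ we have $\dot u=0\le p-u$. Integrating gives
\[
u(t)-p(t)\le e^{s-t}\big(u(s)-p(s)\big)+e^{s-t}\big(p(s)-p(t)\big)+\int_s^te^{\tau-t}\big(p(\tau)-p(t)\big)\,d\tau .
\]
Here $u(s)-p(s)\le a(x(s))$, and $p$ is $\|K\|$-Lipschitz in $w$. Lower ends are symmetric.

4) As $T_i$ is monotone, there is $p\in[-\infty,\infty]$ such that $\xi_i\le\gamma$ when $w_i<p$ and $\xi_i\ge\gamma$ when $w_i>p$. The derivative of $w_i$ vanishes almost everywhere on each level set. So at almost every time with $\dot w_i\neq0$, the value $w_i$ is neither $p$ nor an end of $X_i$, and $\dot w_i=\dot x_i=(\gamma-\xi_i)+(F_i(w)-\gamma)$. Hence, almost everywhere,
\[
\sgn(p-w_i)\,\dot w_i\ge|\dot w_i|-2|F_i(w)-\gamma| .
\]
The integral of the left side is $\int_{w_i(s)}^{w_i(t)}\sgn(p-u)\,du\le|w_i(t)-w_i(s)|$.
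\end{proof}

The next lemma provides a potential whose decrease pays for the length of an implicit step. It uses only the signs of the nonlinear terms, and this is why the costs do not enter our constants.

\begin{lemma}\label{le:pot}
There is a Lipschitz function $\Phi:\R^n\to\R_+$, depending only on $K$, such that $\Phi(0)=0$ and
\[
\Phi(p)+\|p-y\|\le\Phi(y)
\]
for all $p,y,\xi\in\R^n$ with $p-y=-Kp-\xi$ and $p_i\xi_i\ge0$ for every $i$.
\end{lemma}
\begin{proof}
\emph{Construction.} For $I,I'\subseteq\{1,\dots,n\}$, let $U(I,I')$ be the subspace on which $u_i=0$ for $i\in I$ and $(Ku)_i=0$ for $i\in I'$. There are finitely many such pairs, so some network constant $\kappa\ge1$ satisfies
\begin{equation}\label{eq:sub}
\dist(u,U(I,I'))\le\kappa\Big(\sum\nolimits_{i\in I}|u_i|+\sum\nolimits_{i\in I'}|(Ku)_i|\Big)
\end{equation}
for all $u,I,I'$. For $0\le k\le n$, let $Z_k$ be the union of the $U(I,I')$ with $I\cup I'=\{1,\dots,n\}$ and $|I\cap I'|\ge k$. Thus $Z_n=\{0\}$. Put $\rho_k=\dist(\cdot,Z_k)$, $\Lambda=\|K\|+1$, $\varepsilon=1/(8\kappa\Lambda)$, and
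\[
\lambda_{n+1}=\infty,\qquad\lambda_k=\min\{\rho_k,\varepsilon\lambda_{k+1}\}\quad(k=n,\dots,0).
\]
The functions $\lambda_0\le\dots\le\lambda_n$ are nonnegative, $1$-Lipschitz and zero at the origin. We will take $\Phi$ to be a positive combination of them.

Fix $p,y,\xi$ with $s=\|p-y\|>0$. From now on write $\lambda_k$ for $\lambda_k(y)$, and put $\Delta_k=\lambda_k(p)-\lambda_k(y)$ and $m_i=\min\{|p_i|,|\xi_i|\}$. Let
\[
\mathcal A=\{k:\ \lambda_k=\rho_k(y),\ s\le\varepsilon\lambda_{k+1}\},\qquad k_0=\min\mathcal A .
\]
Note that $n\in\mathcal A$. The inequality $s\le\varepsilon\lambda_{k+1}$ holds for all $k\ge k_0$, so
\begin{equation}\label{eq:geo}
\lambda_k=\varepsilon\lambda_{k+1}\quad\text{if }k>k_0,\ k\notin\mathcal A .
\end{equation}

\emph{Step 1: one level.} Let $k\in\mathcal A$ and $e_k=\lambda_k+s$. Choose $u\in Z_k$ nearest to $y$, and put $\alpha=-Ku$ and $S_k=\{i:u_i=\alpha_i=0\}$. Then $|S_k|\ge k$ and
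\begin{equation}\label{eq:center}
p-y=-K(p-u)-(\xi-\alpha),\qquad\|p-u\|\le e_k,\qquad\|\xi-\alpha\|\le\Lambda e_k .
\end{equation}
Let $i\notin S_k$, so that $k<n$ and exactly one of $u_i,\alpha_i$ is nonzero. Apply \eqref{eq:sub} to the zero sets of $u$ and $\alpha$, each enlarged by $i$. This gives
\[
\kappa(|u_i|+|\alpha_i|)\ge\rho_{k+1}(u)\ge\lambda_{k+1}-\lambda_k\ge\lambda_{k+1}/2 .
\]
On the other hand, $\Lambda e_k\le2\Lambda\varepsilon\lambda_{k+1}=\lambda_{k+1}/(4\kappa)$. By \eqref{eq:center}, if $u_i\ne0$ then $|p_i|\ge\lambda_{k+1}/(4\kappa)\ge|\xi_i|$. If $\alpha_i\neq0$, the same holds with $p_i$ and $\xi_i$ exchanged. In both cases
\begin{equation}\label{eq:big}
\max\{|p_i|,|\xi_i|\}\ge\frac{\lambda_{k+1}}{4\kappa},\qquad
|p_i-u_i|\,|\xi_i-\alpha_i|\le\Lambda e_km_i\qquad(i\notin S_k).
\end{equation}
Define
\[
\gamma_k=\frac1{e_k}\Big(s^2+\sum\nolimits_{i\in S_k}p_i\xi_i\Big),\qquad\ell_k=\sum\nolimits_{i\notin S_k}m_i ,
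\]
and set $\gamma_k=0$ for $k\notin\mathcal A$. From \eqref{eq:K}, \eqref{eq:center} and \eqref{eq:big},
\[
\|p-u\|^2-\lambda_k^2=2(p-u)\tr(p-y)-s^2\le e_k(-\gamma_k+2\Lambda\ell_k).
\]
The sum $\|p-u\|+\lambda_k$ is at least $\max\{s,\lambda_k\}\ge e_k/2$ and at most $2e_k$. Since $\lambda_k(p)\le\|p-u\|$, division by this sum gives
\begin{equation}\label{eq:level}
\Delta_k\le-\gamma_k/2+4\Lambda\ell_k\qquad(k\in\mathcal A).
\end{equation}

\emph{Step 2: higher levels control $\ell_k$.} Let $k\in\mathcal A$ and $i\notin S_k$. As $S_n$ contains every index, there is a least $l\in\mathcal A$ with $l>k$ and $i\in S_l$. Let $l'\ge k$ be its predecessor in $\mathcal A$, so that $i\notin S_{l'}$. By \eqref{eq:geo} and $s\le\varepsilon\lambda_{l'+1}$, we have $e_l\lesssim\lambda_{l'+1}$. Then \eqref{eq:big} at level $l'$ gives $m_i\lesssim p_i\xi_i/e_l\le\gamma_l$. Hence
\begin{equation}\label{eq:loss}
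\ell_k\lesssim\sum\nolimits_{l>k}\gamma_l\qquad(k\in\mathcal A).
\end{equation}

\emph{Step 3: all levels together control $s$.} Put $\sigma=s+\sum_im_i$. Apply \eqref{eq:sub} to $p$, with $I=\{i:|p_i|\le|\xi_i|\}$ and $I'$ its complement. Since $|(Kp)_i|\le|\xi_i|+s$, we get $\rho_0(y)\le s+\rho_0(p)\lesssim\sigma$. If no $k<k_0$ has $\lambda_k=\rho_k(y)$, then $\varepsilon^{k_0}\lambda_{k_0}=\lambda_0\le\rho_0(y)$. Otherwise the largest such $k$ is not in $\mathcal A$, so $s>\varepsilon\lambda_{k+1}=\varepsilon^{k_0-k}\lambda_{k_0}$. In both cases $e_{k_0}\lesssim\sigma$. By $m_i^2\le p_i\xi_i$ and the Cauchy--Schwarz inequality,
\[
\sigma\le\sqrt{(n+1)e_{k_0}\gamma_{k_0}}+\ell_{k_0}\lesssim\sqrt{\sigma\gamma_{k_0}}+\ell_{k_0}.
\]
Therefore $s\le\sigma\lesssim\gamma_{k_0}+\ell_{k_0}\lesssim\sum_{l\ge k_0}\gamma_l$.

\emph{Step 4: weights.} For $k<k_0$ we have $\Delta_k\le s$. For $k>k_0$ outside $\mathcal A$, let $l$ be the next element of $\mathcal A$. Then $\lambda_k(p)\le\varepsilon^{l-k}\lambda_l(p)$ and \eqref{eq:geo} give $\Delta_k\le\varepsilon^{l-k}\Delta_l\le4\Lambda\ell_l$. With \eqref{eq:level}, \eqref{eq:loss} and Step~3, we obtain a network constant $c$ such that
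\[
s\le c\sum\nolimits_l\gamma_l,\qquad\Delta_k\le-\gamma_k/2+c\sum\nolimits_{l>k}\gamma_l\quad(0\le k\le n).
\]
Define $c_l=2c(1+\sum_{k<l}c_k)$ recursively, and $\Phi(\cdot)=\sum_{k=0}^nc_k\lambda_k(\cdot)$. Then $\Phi(p)-\Phi(y)\le-c\sum_l\gamma_l\le-s$.
\end{proof}

We now attach to a trajectory the proximal point sequence
\begin{equation}\label{eq:ref}
y^{-1}=w(0),\qquad y^k=Jy^{k-1},\qquad\delta^k=y^k-y^{k-1}\qquad(k\ge0),
\end{equation}
and its interpolation $y(k+\tau)=y^k+\tau\delta^{k+1}$, $0\le\tau\le1$. All these points lie in $X$. Since $J$ is nonexpansive, $\|\delta^k\|$ is nonincreasing and at most $r(x(0))$.

\begin{lemma}\label{le:track}
Let $v\ge r(x(0))$. Then, for all $t\ge0$,
\[
\|w(t)-y(t)\|\lesssim v,\qquad r(x(t))\lesssim v,\qquad\int_0^\infty(w-y)\tr K(w-y)\lesssim v^2 .
\]
\end{lemma}
\begin{proof}
Put $\xi^k=F(y^k)-\delta^k\in T(y^k)$ and $\beta_k=\|\delta^{k+1}-\delta^k\|$. Subtracting consecutive relations gives
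\begin{equation}\label{eq:incr}
\delta^{k+1}-\delta^k=-K\delta^{k+1}-(\xi^{k+1}-\xi^k),\qquad\delta_i^{k+1}(\xi_i^{k+1}-\xi_i^k)\ge0 ,
\end{equation}
where the sign comes from the monotonicity of $T_i$. Lemma~\ref{le:pot} therefore applies to the increments and yields
\begin{equation}\label{eq:beta}
\sum\nolimits_{k\ge0}\beta_k\le\Phi(\delta^0)\lesssim v .
\end{equation}
By \eqref{eq:K} and \eqref{eq:incr}, we also have $(\xi^{k+1}-\xi^k)\tr\delta^{k+1}\le v\beta_k$.

Let $E(t)=\max_{[0,t]}\|w-y\|$. For $s\le t$ we have $\|w(s)-w(t)\|\le2E(t)+v(t-s)$, so \eqref{eq:wind} gives
\begin{equation}\label{eq:aE}
a(x(t))\lesssim v+E(t).
\end{equation}

Let $t=k+\tau$ with $0<\tau<1$, and put $\bar\xi=(1-\tau)\xi^k+\tau\xi^{k+1}$. As $F$ is affine,
\[
\dot x-\dot y=-K(w-y)-(\xi-\bar\xi)-(1-\tau)(\delta^{k+1}-\delta^k).
\]
Since $\xi-\nu=g\in T(w)$, monotonicity gives $(\xi-\xi^l)\tr(w-y^l)\ge\nu\tr(w-y^l)$ for every $l\ge0$. Hence
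\begin{align*}
(\xi-\bar\xi)\tr(w-y)&=(1-\tau)(\xi-\xi^k)\tr(w-y^k)+\tau(\xi-\xi^{k+1})\tr(w-y^{k+1})\\
&\qquad-\tau(1-\tau)(\xi^{k+1}-\xi^k)\tr\delta^{k+1}\\
&\ge\nu\tr(w-y)-v\beta_k .
\end{align*}
By \eqref{eq:Vdot}, the function $V=V(x(t),y(t))$ satisfies
\begin{equation}\label{eq:Vtrack}
\dot V+(w-y)\tr K(w-y)\le(v+E(t))\beta_k-\sum\nolimits_i\nu_i(w_i-y_i+\delta_i^{k+1}).
\end{equation}

It remains to bound the last sum, which is caused by windup. Suppose $\nu_i>0$, so that $w_i=\overline w_i$. If $\delta_i^{k+1}\ge0$, the contribution of $i$ is nonpositive. If $\delta_i^{k+1}<0$, then
\[
w_i-y_i(t)\ge\overline w_i-y_i^k\ge y_i^{k-1}-y_i^k=-\delta_i^k ,
\]
so the contribution is at most $\nu_i(\delta_i^k-\delta_i^{k+1})\le\nu_i\beta_k$. In this case $y_i^{k+1}<w_i$. Thus \eqref{eq:nu}, applied to $y^{k+1}$, and \eqref{eq:aE} give $\nu_i\lesssim v+E(t)$. The case $\nu_i<0$ is symmetric. The right side of \eqref{eq:Vtrack} is therefore $\lesssim(v+E(t))\beta_k$.

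By Lemma~\ref{le:basic}(2), $V\lesssim v^2$ at time $0$. Integrating \eqref{eq:Vtrack} and using \eqref{eq:beta}, we find
\[
\tfrac12\|w(t)-y(t)\|^2+\int_0^t(w-y)\tr K(w-y)\lesssim v^2+vE(t).
\]
As $E$ is nondecreasing, $E(t)^2\lesssim v^2+vE(t)$, and so $E(t)\lesssim v$. This proves the first and third claims. The second follows from \eqref{eq:aE} and $\|w-Jw\|\le2\|w-y^k\|+\|\delta^{k+1}\|$.
\end{proof}

Once the proximal sequence has slowed down, the trajectory does so within a fixed time.

\begin{lemma}\label{le:half}
There are network constants $\kappa_0>0$ and $\tau_0\in\{1,2,\dots\}$ with the following property. If $v\ge r(x(0))$ and $\|\delta^k\|\le\kappa_0v$, then $r(x(k+\tau_0))\le v/2$.
\end{lemma}
\begin{proof}
Let $\kappa_0=\ell^{-8}$ and $\tau_0=2\ell^{16}$, where the positive integer $\ell$ will be fixed at the end. No implied constant below depends on $\ell$. We first find an interval of length $2\ell$ on which $w$ is nearly constant.

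The free blocks of $F(y^l)$ equal those of $\delta^l$. By \eqref{eq:obs} and interpolation, $\|\omega(y(t))\|+\|z(y(t))\|\lesssim v\ell^{-8}$ for $t\ge k$. Divide $[k,k+\tau_0]$ into $\ell^{12}$ intervals of length $2\ell^4$. By Lemma~\ref{le:track}, one of them, say $I$, has $\int_I(w-y)\tr K(w-y)\lesssim v^2\ell^{-12}$. From \eqref{eq:K} and the Cauchy--Schwarz inequality, the trajectory satisfies
\begin{equation}\label{eq:small}
\int_I(\|\omega\|+\|z\|)\lesssim v\ell^{-4}.
\end{equation}
Lemma~\ref{le:track} also gives $\osc_Iw\lesssim v+\ell^4\kappa_0v\lesssim v$.

By \eqref{eq:small}, $\osc_I(\theta_e,\mu)\lesssim v\ell^{-4}$. Apply \eqref{eq:scalar} to $P_j$, with $\gamma$ the value of $-\mu_j$ at the start of $I$. Since $F_P=\omega-z-\mu$, this gives $\int_I\|\dot P\|\lesssim v$. So some interval $I'\subseteq I$ of length $2\ell^2$ has $\osc_{I'}P\lesssim v\ell^{-2}$.

By Lemmas~\ref{le:basic}(1) and \ref{le:track}, $\|\dot\omega_g\|+\|\dot\phi\|\lesssim v$. Let $t\in I'$, and average $\omega_g$ and $z=P-P^m+L\phi$ over a subinterval of $I'$ of length $\ell^{-2}$ that contains $t$. With \eqref{eq:small}, this gives $\|\omega_g(t)\|+\|z(t)\|\lesssim v\ell^{-2}$. Consequently $\osc_{I'}L\phi\lesssim v\ell^{-2}$. As $\one\tr\phi$ is constant and the graph is connected, $\osc_{I'}(\omega_g,\phi)\lesssim v\ell^{-2}$.

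Now apply \eqref{eq:scalar} to each entry of $\eta$, with $\gamma$ the corresponding entry of $G\phi-h$ at the start of $I'$. We get $\int_{I'}\|\dot\eta\|\lesssim v$. Dividing $I'$ into $\ell$ equal parts, we find $I''=[t_1-\ell,t_1+\ell]\subseteq I'$ with
\begin{equation}\label{eq:flat}
\osc_{I''}w\lesssim v/\ell .
\end{equation}

Next we bound $r(x(t_1))$. By \eqref{eq:wind} with $s=t_1-\ell$, Lemma~\ref{le:track} and \eqref{eq:flat}, we have $a(x(t_1))\lesssim v/\ell$. Put $p=Jw(t_1)$ and $\delta=p-w(t_1)$. By \eqref{eq:Vdot} and the monotonicity of $T-F$,
\[
\frac{d}{dt}V(x(t),p)\le(w(t)-p)\tr\delta=-\|\delta\|^2+(w(t)-w(t_1))\tr\delta .
\]
Integrate over $[t_1,t_1+\ell]$, and use $V\ge0$, Lemma~\ref{le:basic}(2) and \eqref{eq:flat}. The result is $\ell\|\delta\|^2\lesssim v\|\delta\|$. Hence $r(x(t_1))\lesssim v/\ell$.

Finally, Lemma~\ref{le:track}, started at time $t_1$, gives $r(x(k+\tau_0))\le cv/\ell$ with a network constant $c$ independent of $\ell$. Take $\ell\ge2c$.
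\end{proof}

We can now prove the main result. Let $f^*$ be the optimal value of \eqref{eq:olc} and $\Gamma$ a Lipschitz constant of $f$ on $\Omega$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:cvx} and \ref{as:feas} hold. Let $x(t)$ be any trajectory of \eqref{eq:net}, \eqref{eq:ctrl}, let $x^*$ be any equilibrium, and put $R=\|x(0)-x^*\|$.
\begin{enumerate}
\item The output has finite length and the error is integrable:
\[
\int_0^\infty\big(\|\dot w(t)\|+\err(t)\big)\,dt\lesssim R .
\]
\item The output converges to a point $w^\infty\in W^*$. The state is bounded, and all its limit points are equilibria. Every component of the state converges, except possibly those $d_j$ for which $P_j^\infty$ is both an end of $\Omega_j$ and a kink of $f_j$.
\item For all $t\ge0$,
\[
\err(t)\lesssim\frac{R}{1+t},\qquad|f(P(t))-f^*|\lesssim\big(\Gamma+\|\mu^*\|+\|\eta^*\|+R\big)\frac{R}{1+t}.
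\]
Moreover, $\err(t)$ and $|f(P(t))-f^*|$ are $o(1/t)$ as $t\to\infty$.
\item If each $f_j$ consists of finitely many linear or quadratic pieces, then $w(t)\to w^\infty$ exponentially, at a rate that may depend on the problem data.
\end{enumerate}
\end{theorem}
\begin{proof}
1) For $w^*\in W^*$, put $R_0=\|w(0)-w^*\|+r(x(0))$. We prove the estimates with $R_0$ in place of $R$. This suffices, because $R_0\lesssim R$ when $w^*=\proj_X(x^*)$. If $R_0=0$, Lemma~\ref{le:track} shows that $w\equiv w^*$ and $r\equiv0$. So let $R_0>0$, and put $v_q=2^{-q}R_0$.

We construct integer times $0=t_0<t_1<\cdots$ with $r(x(t_q))\le v_q$. Given $t_q$, start the sequence \eqref{eq:ref} at $w(t_q)$. With $\xi^k=F(y^k)-\delta^k\in T(y^k)$ and $\xi^*=F(w^*)\in T(w^*)$, it satisfies
\[
\delta^k=-K(y^k-w^*)-(\xi^k-\xi^*),\qquad(y_i^k-w_i^*)(\xi_i^k-\xi_i^*)\ge0 .
\]
Lemma~\ref{le:pot} gives
\begin{equation}\label{eq:desc}
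\Phi(y^k-w^*)+\|\delta^k\|\le\Phi(y^{k-1}-w^*)\qquad(k\ge0).
\end{equation}
In particular there is a first index $k_q\ge0$ with $\|\delta^{k_q}\|\le\kappa_0v_q$. Set $t_{q+1}=t_q+k_q+\tau_0$. Then $r(x(t_{q+1}))\le v_{q+1}$ by Lemma~\ref{le:half}.

By Lemma~\ref{le:track}, $\|w(t_{q+1})-y^{k_q}\|\lesssim v_q$. As $\Phi$ is Lipschitz, \eqref{eq:desc} yields
\[
\Phi(w(t_{q+1})-w^*)+\kappa_0v_qk_q\le\Phi(w(t_q)-w^*)+cv_q
\]
for a network constant $c$. Summing over $q$ gives $\sum_qv_q(t_{q+1}-t_q)\lesssim R_0$. Define $v(t)=v_q$ on $[t_q,t_{q+1})$. This function is nonincreasing, and by Lemmas~\ref{le:basic}(1) and \ref{le:track},
\begin{equation}\label{eq:env}
\err(t)\lesssim r(x(t))\lesssim v(t),\qquad v(0)+\int_0^\infty v\lesssim R_0 .
\end{equation}
On each unit interval in $[t_q,t_{q+1}]$, Lemma~\ref{le:track} gives $\osc w\lesssim v_q$. Apply \eqref{eq:scalar} there, with $\gamma$ the initial value of $F_i(w)$. It shows that $\int\|\dot w\|\lesssim v_q$ on that interval. Summing and using \eqref{eq:env} proves 1).

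2) By 1), $w(t)$ has a limit $w^\infty$. Since $r(x(t))\to0$, we have $Jw^\infty=w^\infty$, that is, $w^\infty\in W^*$. By \eqref{eq:loop},
\[
\dot x_i+x_i=w_i+F_i(w)-g_i .
\]
By upper semicontinuity of $\partial f_i$, the distance from the right side to the compact interval $H_i=w_i^\infty+F_i(w^\infty)-\partial f_i(w_i^\infty)$ tends to zero. Hence $\dist(x_i(t),H_i)\to0$. So $x$ is bounded, and each limit point $\hat x$ satisfies $\proj_X(\hat x)=w^\infty$ and $\hat x_i\in H_i$ for all $i$. These conditions say that $\hat x$ is an equilibrium. If $f_i$ is differentiable at $w_i^\infty$, then $H_i$ is a point. If $w_i^\infty$ is interior to $X_i$, then $x_i=w_i$ for large $t$. In either case $x_i$ converges.

3) Since $v$ is nonincreasing, \eqref{eq:env} gives $(1+t)v(t)\lesssim R_0$ and $tv(t)\le2\int_{t/2}^\infty v\to0$. This proves the claims on $\err$.

For the cost, put $y=Jw(t)$, $\delta=y-w(t)$ and $\xi'=F(y)-\delta\in T(y)$. Denote the blocks of $y$ by $P',\phi',\eta'$, and so on. Recall that $\xi_P^*=-\mu^*$. Convexity and complementarity give
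\begin{align*}
0\le A_1&:=f(P')-f^*+{\mu^*}\tr(P'-P^*)\le(\xi_P'-\xi_P^*)\tr(P'-P^*),\\
0\le A_2&:=-{\eta^*}\tr\xi_\eta'\le(\xi_\eta'-\xi_\eta^*)\tr(\eta'-\eta^*).
\end{align*}
Since $\xi'-\xi^*=-K(y-w^*)-\delta$, it follows that $A_1+A_2\le\|\delta\|\,\|y-w^*\|$. By 1), $\|y-w^*\|\le\|w(t)-w^*\|\lesssim R_0$. Next, $P'-P^*=\delta_\mu-L(\phi'-\phi^*)$ and $G\phi'-h=\delta_\eta+\xi_\eta'$. With \eqref{eq:kkt}, these give
\[
f(P')-f^*=A_1+A_2-{\mu^*}\tr\delta_\mu-{\eta^*}\tr\delta_\eta .
\]
Finally, $|f(P(t))-f(P')|\le\Gamma\|\delta\|$ and $\|\delta\|\lesssim v(t)$. Both claims on the cost follow.

4) The graph of $F-T$ is now a finite union of polyhedra. Apply \eqref{eq:rob} to $A=F-T$ at the point $Jw(t)$. For all large $t$, it gives $w^*\in W^*$ with $\|w(t)-w^*\|\le(1+\kappa_A)r(x(t))$. Restart the argument of 1) at time $t$ with this $w^*$. We obtain, for all $s\ge0$,
\[
r(x(t+s))\lesssim\frac{2+\kappa_A}{1+s}\,r(x(t)),\qquad\|w(t)-w^\infty\|\lesssim(2+\kappa_A)\,r(x(t)).
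\]
The first bound shows that $r$ eventually halves over every interval of a certain fixed length. The second transfers this decay to $w$.
\end{proof}

\begin{remark}
Part 1) bounds the regulation mileage $\int_0^\infty\|\dot P\|$ and the integrated frequency error $\int_0^\infty\|\omega\|$. In particular the phase angles themselves converge, and not only their differences.
\end{remark}

\begin{remark}
The exception in part 2) cannot be removed, and the point convergence asserted in \cite[Theorem 3]{wang2019} needs the same proviso. Take $\Omega_j=\{0\}$ and $f_j(p)=p^2+|p|$. Then $g_j(t)=\sin t$ is admissible, and $d_j$ oscillates without affecting any other variable. One can always redefine $f_j$ outside $\Omega_j$ by an affine continuation that is differentiable at the ends. Problem \eqref{eq:olc} is then unchanged, and the whole state converges.
\end{remark}

\subsection{Convergence without feasibility}
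Consider the pairs $(\zeta,\sigma)$ for which \eqref{eq:olc} is feasible with data $(P^m+\zeta,h+\sigma)$. They form a nonempty polyhedron. Let $(z^\circ,\sigma^\circ)$ be its point of least norm. The \emph{closest feasible problem} is \eqref{eq:olc} with data $(P^m+z^\circ,h+\sigma^\circ)$. Put
\[
\omega^\circ=-\frac{\one\tr z^\circ}{\one\tr D\one}.
\]

\begin{theorem}\label{th:inf}
Under Assumption~\ref{as:cvx} alone, every trajectory of \eqref{eq:net}, \eqref{eq:ctrl} has the following properties.
\begin{enumerate}
\item If $x(0)$ is an equilibrium for the injection $P^m-\Delta P^m$, then $\err(t)\lesssim\|\Delta P^m\|$ for all $t\ge0$.
\item The curve $(\theta_e,\omega,P,\phi)$ has finite length, and $(P,\phi)$ converges to an optimal solution of the closest feasible problem. The vectors $\mu-tz^\circ$ and $\eta-t\sigma^\circ$ converge, and $\|\omega(t)-\omega^\circ\one\|=o(1/t)$.
\end{enumerate}
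\end{theorem}
\begin{proof}
1) Let $b_0$ and $J_0$ belong to the earlier injection, for which the residual of $x(0)$ is zero. We have $Jw=J_0(w+b-b_0)$, and replacing $b_0$ by $b$ changes $a$ by at most $\|b-b_0\|$. Thus $r(x(0))\le2\|b-b_0\|\lesssim\|\Delta P^m\|$. Now apply Lemmas~\ref{le:basic}(1) and \ref{le:track}, neither of which uses feasibility.

2) We show that, in a moving frame and after a finite time, the trajectory solves the closed loop of the closest feasible problem. By Theorem~\ref{th:opt}, that loop has an equilibrium output $\hat w^*$, with blocks $P^*,\mu^*,\phi^*,\eta^*$, and so on. The minimality of $(z^\circ,\sigma^\circ)$ implies that $\sigma^\circ=[G\phi^*-h]_+$, and that $(P^*,\phi^*)$ minimizes $\|P-P^m+L\phi\|^2+\|[G\phi-h]_+\|^2$ subject to $P\in\Omega$. Hence
\begin{equation}\label{eq:least}
-z^\circ\in N_\Omega(P^*),\qquad Lz^\circ+G\tr\sigma^\circ=0 .
\end{equation}
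By the choice of $\omega^\circ$, there is $\vartheta$ with $L\vartheta=z^\circ+\omega^\circ D\one$. For a parameter $t_*$, keep $P$, $\phi$ and $g$, and set
\begin{equation}\label{eq:frame}
\begin{aligned}
\hat\theta_e&=\theta_e+C\tr\vartheta,&\hat\omega&=\omega-\omega^\circ\one,\\
\hat d&=d+(t-t_*-1)z^\circ,\qquad&\hat\mu&=\mu-\omega^\circ\one-(t-t_*-1)z^\circ,\\
\hat\psi&=\psi-(t-t_*)\sigma^\circ,&\hat\eta&=\eta-(t-t_*)\sigma^\circ .
\end{aligned}
\end{equation}
For the shifted data the imbalance is $\hat z=z-z^\circ$, and $\hat\omega-\hat z-\hat\mu=\omega-z-\mu+(t-t_*)z^\circ$. Substituting and using \eqref{eq:least}, we see that the new variables satisfy \eqref{eq:net} and \eqref{eq:ctrld}--\eqref{eq:ctrlpsi} with the shifted data. It remains to choose $t_*$ so that \eqref{eq:out} holds as well.

Let $y(t)$ be the output that \eqref{eq:frame}, with $t_*=-1$, maps to $\hat w^*$. It is affine in $t$ and lies in $X$ for $t\ge-1$. The vector $F(y)-\dot y$ vanishes in the free blocks. Its $P$ block is $-\mu^*-(t+1)z^\circ$. Its $\eta$ block is $G\phi^*-h-\sigma^\circ$, which is nonpositive and vanishes wherever $\eta^*$ or $\sigma^\circ$ is positive. By \eqref{eq:kkt} and \eqref{eq:least}, $F(y)-\dot y\in T(y)$. Then \eqref{eq:Vdot}, \eqref{eq:K} and $\xi-\nu\in T(w)$ give, for $t\ge0$,
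\[
\frac d{dt}V(x,y)\le-\nu\tr(w-y)-\nu\tr\dot y=\nu\tr\big(y(t-1)-w\big)\le0 .
\]
So $w-y$ is bounded. By \eqref{eq:ctrld} and \eqref{eq:ctrlpsi}, the functions $\dot d+d+tz^\circ$ and $\dot\psi+\psi-t\sigma^\circ$ are bounded. Hence $d+tz^\circ$ and $\psi-t\sigma^\circ$ are bounded too.

Now $\hat d=(d+tz^\circ)-(t_*+1)z^\circ$ and $\hat\psi=(\psi-t\sigma^\circ)+t_*\sigma^\circ$. Take $t_*$ large and let $t\ge t_*$. If $z_j^\circ\neq0$, then $d_j$ and $\hat d_j$ lie beyond the same end of $\Omega_j$. If $\sigma_i^\circ>0$, then $\psi_i$ and $\hat\psi_i$ are both positive. The other entries of $d$ and $\psi$ are unchanged. Therefore $P=\proj_\Omega(\hat d)$ and $\hat\eta=[\hat\psi]_+$. Theorem~\ref{th:main} applies to the new variables on $[t_*,\infty)$, and \eqref{eq:frame} gives the claims.
\end{proof}

\section{Case studies}
\subsection{Test system}
We test the sharpness of Theorem~\ref{th:main} on a system that can be solved exactly. It has two generator buses, $0$ and $1$, joined by one line, with
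\[
M_j=D_j=1,\quad B_{01}=\tfrac12,\quad P^m=0,\quad\Omega_j=[-1,1],\quad\overline\theta=-\underline\theta=3 .
\]
Both loads have the same even, differentiable cost $f_0$. The state $x^*$ with $\psi=-h$ and all other entries zero is an equilibrium.

Consider trajectories with $\psi(0)=-h$ on which each variable at bus $1$ is the negative of that at bus $0$. As long as $|d_0|\le1$ and $|\phi_0|\le1$, we have $P_0=d_0$, $\psi<0$ and $\eta=0$. The closed loop then reduces to
\begin{equation}\label{eq:two}
\begin{gathered}
\dot\theta_0=\omega_0,\qquad\dot\omega_0=-P_0-\omega_0-\theta_0,\qquad\dot\mu_0=z_0=P_0+\phi_0,\\
\dot\phi_0=-\mu_0-z_0,\qquad\dot P_0=\omega_0-f_0'(P_0)-z_0-\mu_0 .
\end{gathered}
\end{equation}

\subsection{Exact results}
\begin{theorem}\label{th:sharp}
The test system has the following properties.
\begin{enumerate}
\item For each $\bar t\ge1$, there are a strictly convex quadratic cost and a trajectory with $R\le\sqrt{10}$ and $\|\omega(\bar t)\|\ge1/(e\bar t)$.
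\item For each positive function $\epsilon(t)$ that tends to zero as $t\to\infty$, there are a strictly convex, continuously differentiable cost and a trajectory with $\limsup_{t\to\infty}t\|\omega(t)\|/\epsilon(t)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\chi(t)=\sum_kc_ke^{-\lambda_kt}$ be a finite or infinite sum with $c_k>0$, $\sum_kc_k=1$ and $0<\lambda_k\le1$. Set
\[
\theta_0=-\chi,\quad\omega_0=-\chi',\quad P_0=\chi+\chi'+\chi'',\quad\mu_0=\chi',\quad\phi_0=-\chi-\chi' .
\]
These five functions are bounded by $1$ in absolute value, so $R\le\sqrt{10}$. They give $z_0=\chi''$ and satisfy the first four equations of \eqref{eq:two}. The last equation requires $f_0'(P_0(t))=g_0(t)$, where $g_0=-(3\chi'+2\chi''+\chi''')$. Explicitly,
\[
P_0(t)=\sum\nolimits_kc_k(1-\lambda_k+\lambda_k^2)e^{-\lambda_kt},\qquad
g_0(t)=\sum\nolimits_kc_k\lambda_k(3-2\lambda_k+\lambda_k^2)e^{-\lambda_kt}.
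\]
Both functions are continuous and decrease strictly to zero. The requirement therefore defines $f_0'$ on $(0,P_0(0)]$, and $f_0'$ extends to an odd, continuous, strictly increasing function on $\R$. For this cost we have a trajectory with
\[
\omega_0(t)=\sum\nolimits_kc_k\lambda_ke^{-\lambda_kt}.
\]

1) Take a single term with $\lambda_1=1/\bar t$. Then $f_0'$ can be taken linear, and $\omega_0(\bar t)=1/(e\bar t)$.

2) For $k\ge1$, choose $t_k\ge k$ with $\epsilon(t_k)\le4^{-k}$. Take $c_k=2^{-k}$ and $\lambda_k=1/t_k$. Then $t_k\omega_0(t_k)/\epsilon(t_k)\ge2^k/e$.
\end{proof}

\section{Conclusion}
On the linearized, lossless, damped network with constant injections, the controller of \cite{wang2019} does not need strictly convex costs. For every convex cost and every feasible problem, its output converges to an optimal point with finite mileage, and the frequency deviation is $o(1/t)$. This rate is the best possible over all convex costs. For an infeasible problem, the loads converge to an optimum of the closest feasible problem. The network constants come from the recursion in Lemma~\ref{le:pot} and may be very large. We have not determined how the best constants grow with the size of the network.

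\end{document}
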